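\documentclass[a4paper,11pt]{article}
\usepackage{amsmath, amssymb, mathtools, parskip, amsthm, dsfont, hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{cor}{Corollary}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\newcommand{\bbP}{\mathbb{P}}
\newcommand{\bbE}{\mathbb{E}}
\newcommand{\bbN}{\mathbb{N}}
\newcommand{\bbR}{\mathbb{R}}
\newcommand{\avP}{\overline{\mathbb{P}}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\ind}{\mathds{1}}
\newcommand{\dist}{\operatorname{dist}}

\title{The price of non-adaptivity in Bernoulli factories:\\ a hierarchy of rounds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
A Bernoulli factory for a known function $f$ computes an unbiased, $[0,1]$-valued estimator of $f(x)$ from a random number $N$ of independent Ber$(x)$ variables.
We study factories which request their inputs in at most $r$ batches, or rounds, so that $r=1$ is the non-adaptive case.
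For every $r$ we construct a $C^2$ function $f:[0,1]\to(0,1)$ for which $r+1$ rounds suffice to make the mean of $N$ bounded in $x$, whereas with $r$ rounds the mean must be infinite for almost every $x$.
We also find the optimal tail exponent of $N$ for each $r$, when $x$ is uniformly distributed, over the class of $(0,1)$-valued functions with $\rho>1$ derivatives in an $L^1$ sense.
In that setting a finite mean can be guaranteed if and only if $\rho>2+1/(2^r-1)$.
For uniform $x$ and the Nacu--Peres function $\min\{2x,1-2\varepsilon\}$, the optimal exponent is $1/2$ with one round and half the golden ratio with two.
\end{abstract}

\section{Introduction}

Many exact simulation methods need an event of probability $f(x)$, where $f$ is known but $x\in[0,1]$ can only be accessed by flipping $x$-coins, that is, by drawing Ber$(x)$ variables.
A procedure which produces such an event from an almost surely finite number $N$ of coins is a Bernoulli factory.
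Equivalently, it is an unbiased estimator of $f(x)$ with values in $[0,1]$ \cite[Lemma 2.1]{LKPR11}.
Every continuous $f:[0,1]\to(0,1)$ has a factory \cite{KO94}, and the smoothness of $f$ governs how light the tail of $N$ can be \cite{HNP11,NP05}.

Koskela, Karvonen, {\L}atuszy\'nski and Span\`o \cite{KKLS25} emphasise the value of \emph{non-adaptive} factories, in which $N$ is drawn before any coin is seen.
Their coins can be generated in parallel without intermediate communication, and they underlie a duality in population genetics \cite{KLS24}.
For $f:[0,1]\to(0,1)$ in $C^\rho[0,1]$ with $\rho>3$, the debiased estimator of \cite{KKLS25} is non-adaptive and achieves $\bbP(N>n)=O(n^{-t})$ for any $t<(\rho-3)/2$.
Taylor \cite{Tay26} has since obtained $t=\rho/2$ for all $\rho>0$.
She proved more generally that, for continuous $f:[0,1]\to(0,1)$, any power tail which can be attained uniformly in $x$ can also be attained non-adaptively.
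It is then natural to ask whether adaptivity can always be removed at little cost, and if not, whether a few rounds of communication are enough.

We show that the answer to both questions is no.
Call a factory \emph{$r$-round} if it flips its coins in at most $r$ batches, the size of each depending on the outcomes of the earlier ones.
Our first result, Theorem \ref{tradeoff}, concerns the tail of $N$ averaged over $x\in[0,1]$.
Over the class of $(0,1)$-valued functions with $\rho>1$ derivatives in $L^1$, the best exponent available in $r$ rounds is the positive solution $t_r$ of
\begin{equation}\label{exponent}
(\rho-1)\sum_{i=1}^r(2t_r)^{-i}=1.
\end{equation}
It increases strictly from $t_1=(\rho-1)/2$ towards $\rho/2$.
Thus the number of derivatives which must be exceeded to guarantee a finite average cost is $3,\ 7/3,\ 15/7,\ldots$ for $r=1,2,3,\ldots$.
The extremal functions have a single cusp or kink.
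For the kink $1/4+|x-1/2|$, Theorem \ref{kink} also identifies the powers of $|x-1/2|$ which can bound the mean cost at each fixed $x$.

Theorem \ref{hierarchy} is a separation which involves no distribution for $x$.
For every $r$ there is a $C^2$ function $f:[0,1]\to(0,1)$ with an $(r+1)$-round factory of uniformly bounded mean cost, all of whose $r$-round factories have infinite mean cost at almost every $x$.
There is also a $C^2$ function with a factory of bounded mean cost for which the latter conclusion holds for all $r$ simultaneously.
The smoothness of these examples cannot be raised to $C^\rho$ for any $\rho>2$, since one round then suffices by \cite{Tay26}.

We are not aware of earlier results on the number of rounds in a Bernoulli factory beyond the case $r=1$, but limited adaptivity has been studied in other problems.
Pilot samples go back at least to Stein \cite{Ste45}.
Recursively defined batch sizes, and exponents involving $2^r-1$, are familiar from batched bandits \cite{PRCS16}.
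A hierarchy of rounds is known in property testing \cite{CG18}, and \cite{RC26} treats round limits for exact sampling in a different model, with weights known up to intervals.
Our constructions combine randomised telescoping \cite{McL11,RG15}, the hypergeometric averages used in \cite{KKLS25,NP05}, Butzer's extrapolation of Bernstein polynomials \cite{But53}, and inverse probability weighting \cite{HT52}.
Our lower bounds rest on the observation that a decision based on $m$ coins cannot be confined to a set of parameters much narrower than $m^{-1/2}$.

\section{Preliminaries}

Under $\bbP_x$, let $X_1,X_2,\ldots$ be independent $x$-coins and let $U$ be an independent uniform variable, which supplies all auxiliary randomness.
Set $S_n\coloneqq X_1+\ldots+X_n$, $\bar X_n\coloneqq S_n/n$, $\cF_n\coloneqq\sigma(U,X_1,\ldots,X_n)$ and $\avP\coloneqq\int_0^1\bbP_x\,dx$.

A \emph{factory} for $f$ consists of an $(\cF_n)$-stopping time $N$ and an $\cF_N$-measurable $\psi\in[0,1]$ such that $\bbP_x(N<\infty)=1$ and $\bbE_x[\psi]=f(x)$ for all $x\in[0,1]$.
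It is an \emph{$r$-round factory} if there are stopping times
\begin{equation*}
0=N_0\leq N_1\leq\ldots\leq N_r=N
\end{equation*}
such that each $N_i$ is $\cF_{N_{i-1}}$-measurable.
We regard every factory as an $\infty$-round factory.

For $\rho>1$ and $\kappa\coloneqq\lceil\rho\rceil-1$, we write $f\in C_1^\rho[0,1]$ if $f^{(\kappa-1)}$ exists and is absolutely continuous, and
\begin{equation}\label{class}
\sup_{0<h<1}h^{\kappa-\rho}\int_0^{1-h}|f^{(\kappa)}(y+h)-f^{(\kappa)}(y)|\,dy<\infty.
\end{equation}
This is the $L^1$ analogue of the H\"older space $C^\rho[0,1]$, which it contains.
We say that $f$ has a \emph{cusp of order} $\gamma>0$ if, near some $x_0\in(0,1)$, it differs from an affine function by a nonzero multiple of $(x-x_0)_+^\gamma$.
The function
\begin{equation}\label{cusp}
f(x)=\tfrac12+\tfrac14\big(x-\tfrac12\big)_+^{\rho-1}
\end{equation}
has a cusp of order $\rho-1$.
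It lies in $C_1^\rho[0,1]$ because $f^{(\kappa)}$ is a multiple of $(x-1/2)^{\rho-\kappa-1}\ind\{x>1/2\}$.

We will use Hoeffding's inequalities for sampling with and without replacement \cite[Theorem 1 and Section 6]{Hoe63}: for $1\leq m\leq n$ and $v\geq0$,
\begin{equation}\label{hoeffding}
\bbP_x(|\bar X_m-x|\geq v)\leq2e^{-2mv^2},\qquad
\bbP(|\bar X_m-\bar X_n|\geq v\mid S_n=s)\leq2e^{-2mv^2}.
\end{equation}
We omit the subscript $x$ when conditioning on $S_n=s$, since $(X_1,\ldots,X_n)$ is then uniform on the strings with $s$ ones.
The letters $c$ and $C$ denote positive constants which may depend on fixed parameters and change from line to line.

Our lower bounds are phrased in terms of the smoothed tail
\begin{equation*}
G_x(m)\coloneqq\bbE_x[\min\{1,(N/m)^k\}],\qquad m>0,
\end{equation*}
where $k\in\bbN$ will be chosen in each application.
Let $\Delta_h^af(z)\coloneqq\sum_{i=0}^a(-1)^{a-i}\binom aif(z+ih)$.
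The first lemma says that roughness of $f$ forces long runs at a nearby parameter.
It is a local, stopped version of the argument by which smoothness is deduced from simulation rates in \cite[Section 3]{HNP11}, following \cite{Lor63}.

\begin{lemma}\label{rough}
Let $k\in\bbN$ and $0<\eta<1/2$.
There is a constant $C=C(k,\eta)$ such that, for any factory for $f$, any $n\in\bbN$ and any interval $[z,z+2kh]\subset[\eta,1-\eta]$, some $x\in[z,z+2kh]$ satisfies
\begin{equation*}
|\Delta_h^{2k}f(z)|\leq C\big(1+(nh^2)^k\big)G_x(n).
\end{equation*}
\end{lemma}

\begin{proof}
Let $T\coloneqq\min\{N,n\}$, $Z\coloneqq\psi\ind\{N\leq n\}$ and $g(y)\coloneqq\bbE_y[Z]$.
Both $g(y)$ and $G_y(n)=n^{-k}\bbE_y[T^k]$ are polynomials in $y$, and $0\leq f(y)-g(y)\leq G_y(n)$.
Put $\ell(y)\coloneqq y^{S_T}(1-y)^{T-S_T}$.
As $Z$ is $\cF_T$-measurable, we have $g(y')=\bbE_y[Z\ell(y')/\ell(y)]$ for $0<y<1$, and hence
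\begin{equation*}
g^{(2k)}(y)=\bbE_y[Z\ell^{(2k)}(y)/\ell(y)].
\end{equation*}
The ratio $\ell^{(2k)}/\ell$ is a fixed linear combination of products of derivatives of $\log\ell$ whose orders sum to $2k$.
On $[\eta,1-\eta]$ the first derivative is bounded in modulus by $C|S_T-Ty|$, and the $i$th by $CT\leq CT^{i/2}$ for $2\leq i\leq2k$.
Thus $|\ell^{(2k)}/\ell|\leq C(|S_T-Ty|^{2k}+T^k)$.

Burkholder's inequality \cite[Theorem 3.2]{Bur73} bounds the $2k$th moment of a martingale started at zero by a constant times the $k$th moment of the sum of its squared increments.
So $\bbE_y[|S_T-Ty|^{2k}]\leq C\bbE_y[T^k]$, and $|g^{(2k)}(y)|\leq Cn^kG_y(n)$.
The claim follows from
\begin{equation*}
|\Delta_h^{2k}f(z)|\leq4^k\sup|f-g|+h^{2k}\sup|g^{(2k)}|,
\end{equation*}
with suprema over $[z,z+2kh]$, by taking $x$ to maximise $G_x(n)$ on that interval.
\end{proof}

The second lemma spreads long runs from one parameter to an interval of them.

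\begin{lemma}\label{spread}
Let $0<\eta<1/2$ and $x\in[\eta,1-\eta]$.
\begin{enumerate}
\item[(a)] If $m\in\bbN$ and $Z\geq0$ is bounded and $\cF_m$-measurable, then $\bbE_y[Z]\geq\bbE_x[Z]/2$ for all $y$ in some interval of length $\eta m^{-1/2}/2$ with endpoint $x$.
\item[(b)] Consider an $r$-round factory with $r\in\bbN$.
Let $m_0=1$, and let $m_1,\ldots,m_r\geq1$ be real.
Then there are $i\in\{1,\ldots,r\}$ and an interval $J$ of length $\eta m_{i-1}^{-1/2}/2$ with endpoint $x$ such that
\begin{equation*}
G_y(m_i)\geq\frac{G_x(m_r)}{2r}\qquad\text{for all }y\in J.
\end{equation*}
If $i=1$, the inequality holds for all $y\in[0,1]$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) The function $y\mapsto\bbE_y[Z]$ is a nonnegative combination of the monomials $y^s(1-y)^{m-s}$.
Their logarithms have second derivative at least $-4m/\eta^2$ on $[\eta/2,1-\eta/2]$.
Hence $e^{2m(y-x)^2/\eta^2}\bbE_y[Z]$ is a nonnegative combination of log-convex functions there, and is convex.
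On one side of $x$ it is therefore at least its value at $x$.
For $|y-x|\leq\eta m^{-1/2}/2$ the exponential factor is at most $e^{1/2}<2$.

(b) Let $Z_i\coloneqq\ind\{N_{i-1}\leq m_{i-1}\}\min\{1,(N_i/m_i)^k\}$.
If $N_i\leq m_i$ for all $i<r$, then $Z_r=\min\{1,(N/m_r)^k\}$.
Otherwise $Z_i=1$ for the least $i$ with $N_i>m_i$.
It follows that $\bbE_x[Z_i]\geq G_x(m_r)/r$ for some $i$.
Because $N_i$ is $\cF_{N_{i-1}}$-measurable, $Z_i$ is $\cF_{\lfloor m_{i-1}\rfloor}$-measurable.
Now apply (a) and use $G_y(m_i)\geq\bbE_y[Z_i]$.
Finally, $Z_1$ is a function of $U$, so its mean does not depend on $y$.
\end{proof}

\section{A debiased factory with pilot rounds}

Our factories add one randomly chosen correction to a baseline estimator, as do the single-term estimator of \cite{RG15} and the mixture in \cite[Lemma 3.2]{Tay26}.
The new feature is that a correction is abandoned once pilot samples indicate that it is likely to vanish.

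A \emph{task of depth} $r$ consists of positive integers $m_1\leq\ldots\leq m_r=n$, a finite set $A\subset[0,1]$, and a function $d:\{0,\ldots,n\}\to\bbR$ which vanishes unless $\dist(s/n,A)\leq n^{-1/2}$.
For $1\leq i\leq r$ define
\begin{equation*}
B_i\coloneqq\big\{\dist(\bar X_{m_i},A)\leq2rm_i^{-1/2}\big\},\qquad q_i(x)\coloneqq\bbP_x(B_i).
\end{equation*}
To run the task, we bring the number of coins up to $m_i$ in round $i$, and proceed from round $i<r$ to the next one only if $B_i$ occurs.
The task is thus completed on $B\coloneqq B_1\cap\ldots\cap B_{r-1}$, and we set $\pi(s)\coloneqq\bbP(B\mid S_n=s)$.
Round $i\geq2$ is reached with probability at most $q_{i-1}(x)$.
Since $S_m$ is uniform on $\{0,\ldots,m\}$ under $\avP$,
\begin{equation}\label{pass}
\int_0^1q_i(x)\,dx\leq|A|\frac{4r\sqrt{m_i}+1}{m_i+1}\leq5r|A|m_i^{-1/2}.
\end{equation}

\begin{lemma}\label{pilot}
Consider countably many tasks, indexed by $\tau$, of depth at most $R\in\bbN\cup\{\infty\}$.
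Suppose that
\begin{equation*}
f(x)=\bbE_x[e(S_{n_0})]+\sum_\tau\bbE_x[d_\tau(S_{n_\tau})]\qquad\text{for all }x\in[0,1],
\end{equation*}
where $n_0\geq0$ and $e$ takes values in $[\varepsilon,1-\varepsilon]$ for some $\varepsilon>0$.
Suppose also that positive weights satisfy $w_\tau\geq2\|d_\tau\|_\infty/\varepsilon$ and $\sum_\tau w_\tau\leq1$.
Run task $\tau$ with probability $w_\tau$, and no task with the remaining probability, always flipping at least $n_0$ coins in the first round.
Then
\begin{equation}\label{estimator}
\psi\coloneqq e(S_{n_0})+\sum_\tau\ind\{\tau\text{ is chosen and completed}\}\frac{d_\tau(S_{n_\tau})}{w_\tau\pi_\tau(S_{n_\tau})}
\end{equation}
defines an $R$-round factory for $f$.
\end{lemma}

\begin{proof}
Consider a task of depth $r$, and $s$ with $d(s)\neq0$.
If $S_n=s$ and $B_i$ fails, then $|\bar X_{m_i}-\bar X_n|\geq rm_i^{-1/2}$.
By \eqref{hoeffding}, $\pi(s)\geq1-2re^{-2r^2}\geq1/2$.
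The sum in \eqref{estimator} has at most one nonzero term, which is therefore at most $\varepsilon$ in modulus, so $\psi\in[0,1]$.
Conditioning on $S_{n_\tau}$ shows that the term indexed by $\tau$ has mean $\bbE_x[d_\tau(S_{n_\tau})]$.
The task is selected using $U$ alone, and each batch size is determined by $U$ and the preceding batches.
\end{proof}

\section{Trading derivatives for rounds}

We can now determine the optimal tail of $N$ under $\avP$.

\begin{thm}\label{tradeoff}
Let $\rho>1$ and $r\in\bbN$, and let $t_r$ be the unique positive solution of \eqref{exponent}.
\begin{enumerate}
\item[(i)] Every $f:[0,1]\to(0,1)$ in $C_1^\rho[0,1]$ has an $r$-round factory with $\avP(N>n)=O(n^{-t_r})$.
\item[(ii)] If $f$ has a cusp of order $\rho-1$, as in \eqref{cusp}, then every $r$-round factory for $f$ satisfies
\begin{equation*}
\limsup_{n\to\infty}n^{t_r}\,\avP(N>n)>0.
\end{equation*}
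Without any restriction on rounds, the same holds with $\rho/2=\lim_{r\to\infty}t_r$ in place of $t_r$.
\end{enumerate}
\end{thm}

\begin{remark}
Equation \eqref{exponent} balances the costs of the rounds.
Resolving a cusp of order $\gamma$ at scale $n^{-1/2}$ requires about $n$ coins with probability $n^{-\gamma/2}$.
After $m_{i-1}$ coins, the attempt can be abandoned for all but a fraction $m_{i-1}^{-1/2}$ of the values of $x$.
The optimal batch sizes make $n^{-\gamma/2}m_{i-1}^{-1/2}$ equal to $m_i^{-t_r}$ for every $i$.
\end{remark}

\begin{proof}
Write $\gamma\coloneqq\rho-1$, $t\coloneqq t_r$ and $u_i\coloneqq\gamma\sum_{a=1}^i(2t)^{-a}$.
Then
\begin{equation}\label{recursion}
0=u_0<u_1<\ldots<u_r=1,\qquad2tu_i=\gamma+u_{i-1},
\end{equation}
and in particular $2t=\gamma+u_{r-1}<\rho$.
We begin with (ii).
We then prove (i) in three steps: writing $f$ as a telescopic series, locating its large terms, and bounding the cost.

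\emph{Lower bound.}
Fix an integer $k>\rho/2$, and choose $\eta$ so that the cusp $x_0$ lies in $(\eta,1-\eta)$.
Let $h=n^{-1/2}$ and $z=x_0-(2k-1)h$.
Only the last node of $\Delta_h^{2k}f(z)$ lies to the right of $x_0$, so $|\Delta_h^{2k}f(z)|=ch^\gamma$ for large $n$.
Lemma \ref{rough} gives points $x_n\to x_0$ with
\begin{equation}\label{long_run}
G_{x_n}(n)\geq cn^{-\gamma/2}.
\end{equation}
Apply Lemma \ref{spread}(b) with $m_i=n^{u_i}$.
For some $i\geq1$, which may depend on $n$, \eqref{recursion} gives
\begin{equation*}
\int_0^1G_y(m_i)\,dy\geq cn^{-(\gamma+u_{i-1})/2}=cm_i^{-t}.
\end{equation*}
Here $m_i\geq n^{u_1}\to\infty$.
But if $\avP(N>s)=o(s^{-t})$ then, since $k>t$,
\begin{equation*}
\int_0^1G_y(m)\,dy=km^{-k}\int_0^ms^{k-1}\avP(N>s)\,ds=o(m^{-t}),
\end{equation*}
which is a contradiction.
For an unrestricted factory, $\min\{1,(N/n)^k\}$ is $\cF_n$-measurable.
So \eqref{long_run} and Lemma \ref{spread}(a) give $\int_0^1G_y(n)\,dy\geq cn^{-\rho/2}$, and we conclude in the same way.

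\emph{The telescopic series.}
Let $\kappa=\lceil\rho\rceil-1$, and let $c_0,\ldots,c_\kappa$ solve the Vandermonde system $\sum_{i=0}^\kappa c_i4^{ia}=\ind\{a=0\}$ for $0\leq a\leq\kappa$.
For sufficiently large $j$ define
\begin{gather*}
Y_j\coloneqq\sum_{i=0}^\kappa c_if(\bar X_{4^{j-i}}),\\
e_j(s)\coloneqq\bbE[Y_j\mid S_{4^j}=s],\qquad d_j(s)\coloneqq\bbE[Y_j-Y_{j-1}\mid S_{4^j}=s].
\end{gather*}
By \eqref{hoeffding} and uniform continuity, $\bbE_x[Y_j]\to f(x)$ and $\max_s|e_j(s)-f(4^{-j}s)|\to0$.
Choose $\varepsilon>0$ with $2\varepsilon\leq f\leq1-2\varepsilon$.
For every large $j_0$ we then have $\varepsilon\leq e_{j_0}\leq1-\varepsilon$ and
\begin{equation}\label{telescope}
f(x)=\bbE_x[e_{j_0}(S_{4^{j_0}})]+\sum_{j>j_0}\bbE_x[d_j(S_{4^j})].
\end{equation}
If $P$ is a polynomial of degree at most $\kappa$, then $\bbE_x[P(\bar X_n)]$ is a polynomial in $1/n$ of degree at most $\kappa$ with constant term $P(x)$.
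With $P$ in place of $f$, we would thus have $\bbE_x[Y_j]=P(x)$ and $\bbE_x[d_j(S_{4^j})]=0$ for all $x$.
This forces $d_j=0$, because the Bernstein basis is linearly independent.
By linearity, $d_j$ is unchanged when $f$ is replaced by $f-P$.

\emph{Locating the large terms.}
Partition $[0,1]$ into $2^j$ cells of length $h=2^{-j}$.
For a cell $I$, let $D_j(I)\coloneqq\max\{|d_j(s)|:4^{-j}s\in I\}$, and let $I_v$ be the set of points of $[0,1]$ within distance $vh$ of $I$.
Let $P_I$ be the polynomial of degree at most $\kappa$ whose derivatives of orders $0,\ldots,\kappa-1$ agree with those of $f$ at the left endpoint of $I$, and whose $\kappa$th derivative is the average of $f^{(\kappa)}$ over $I$.
All sample sizes in $Y_j-Y_{j-1}$ are at least $4^{-\kappa-1}h^{-2}$.
Replacing $f$ by $f-P_I$ and using \eqref{hoeffding} therefore gives
\begin{equation}\label{local}
D_j(I)\leq C\sum_{v=1}^\infty e^{-c(v-1)^2}\sup_{I_v}|f-P_I|.
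\end{equation}
Taylor's formula with integral remainder shows that
\begin{equation*}
\sup_{I_v}|f-P_I|\leq\frac{((v+1)h)^{\kappa-1}}{h}\int_I\int_{I_v}|f^{(\kappa)}(y)-f^{(\kappa)}(z)|\,dy\,dz.
\end{equation*}
The sum of the double integrals over all cells is at most the integral over $\{|y-z|\leq(v+1)h\}$, which is at most $C((v+1)h)^{1+\rho-\kappa}$ by \eqref{class}.
Hence $\sum_I\sup_{I_v}|f-P_I|\leq C(v+1)^\rho h^\gamma$, and \eqref{local} yields
\begin{equation}\label{l1}
\sum_ID_j(I)\leq C2^{-j\gamma}.
\end{equation}

\emph{The cost.}
Rank the cells in decreasing order of $D_j$, starting from rank $1$.
For $j>j_0$ and $0\leq l\leq j$, we define a task $(j,l)$ of depth $r$ from the cells whose ranks lie in $[2^l,2^{l+1})$.
Its set $A$ consists of their midpoints, so $|A|\leq2^l$.
Its function equals $d_j(s)$ when $4^{-j}s$ lies in one of these cells, and vanishes otherwise.
Its sample sizes are
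\begin{equation*}
m_i=\lceil M_i\rceil,\qquad M_i\coloneqq4^{l+(j-l)u_i},
\end{equation*}
so that $m_r=4^j$.
By \eqref{l1}, the function is bounded by $C2^{-j\gamma-l}$.
We may thus take weights $w_{j,l}=C2^{-j\gamma-l}$ in Lemma \ref{pilot}, with $C$ independent of $j_0$, and they sum to at most one when $j_0$ is large.
By \eqref{telescope}, this gives an $r$-round factory for $f$.

By \eqref{pass} and \eqref{recursion}, the $\avP$-probability of choosing task $(j,l)$ and reaching its $i$th round is at most
\begin{equation*}
C2^{-j\gamma-l}2^{-(j-l)u_{i-1}}=C2^{-l\rho}2^{-2t(j-l)u_i}=C2^{-l(\rho-2t)}M_i^{-t}.
\end{equation*}
This includes $i=1$, since $u_0=0$.
For an integer $n\geq4^{j_0}$, the event $N>n$ requires reaching a round with $M_i>n$.
For fixed $i$ and $l$, the numbers $M_i$ form a geometric progression in $j$ with ratio $4^{u_i}>1$.
Therefore
\begin{equation*}
\avP(N>n)\leq Cn^{-t}\sum_{l=0}^\infty2^{-l(\rho-2t)},
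\end{equation*}
and the sum is finite because $2t<\rho$.
\end{proof}

A finite mean implies $\avP(N>n)=o(1/n)$, and $t_r>1$ if and only if $(\rho-1)(1-2^{-r})>1$.
This gives a threshold for finite average cost.

\begin{cor}\label{threshold}
Let $\rho>1$ and $r\in\bbN$.
Every $f:[0,1]\to(0,1)$ in $C_1^\rho[0,1]$ has an $r$-round factory with $\int_0^1\bbE_x[N]\,dx<\infty$ if and only if
\begin{equation*}
\rho>2+\frac1{2^r-1}.
\end{equation*}
\end{cor}

For $r=1$ the condition reads $\rho>3$.
This is a different statement from the condition $\rho>3$ in \cite{KKLS25}, which concerns boundedness of a particular estimator on the smaller space $C^\rho[0,1]$.

Next, let $\varphi_r$ be the positive solution of $\sum_{i=1}^r\varphi_r^{-i}=1$.
Thus $\varphi_1=1$, $\varphi_2=(1+\sqrt5)/2$, $\varphi_3\approx1.839$ and $\varphi_r\uparrow2$.
These numbers govern the truncated doubling function of \cite{NP05}, when it is to be simulated on all of $[0,1]$.

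\begin{cor}
Let $f(x)=\min\{2x,1-2\varepsilon\}$ with $0<\varepsilon<1/2$, and let $r\in\bbN$.
Some $r$-round factory for $f$ has $\avP(N>n)=O(n^{-\varphi_r/2})$, and none has $\avP(N>n)=o(n^{-\varphi_r/2})$.
\end{cor}

\begin{proof}
There is a cusp of order one at $x_0=1/2-\varepsilon$, so the lower bound is Theorem \ref{tradeoff}(ii) with $\rho=2$.
For the upper bound we must deal with $f(0)=0$.
Choose $m$ so that $W(x)\coloneqq1-(1-x)^m$ exceeds $f$ at $x_0$.
As $W$ is concave and increasing, $f/W$ extends continuously to $[0,1]$ with values in $(0,1)$.
It is smooth on $[0,x_0]$ and on $[x_0,1]$, so it lies in $C_1^2[0,1]$.
Apply Theorem \ref{tradeoff}(i) to $f/W$, flip $m$ separate coins in the first round, and multiply the output by the indicator that at least one of them is a one.
\end{proof}

The same constants appear when the cost of a kink is measured at each fixed $x$.

\begin{thm}\label{kink}
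Let $f(x)=1/4+|x-1/2|$, let $r\geq2$ be an integer, and let $\alpha>0$.
There is an $r$-round factory for $f$ with
\begin{equation}\label{budget}
\sup_{x\neq1/2}|x-1/2|^\alpha\,\bbE_x[N]<\infty
\end{equation}
if and only if $\alpha>2/\varphi_{r-1}$.
\end{thm}

\begin{proof}
Define $b_0=0$ and $2b_i=1+\alpha b_{i-1}$.
Then $b_i=\frac12\sum_{a=0}^{i-1}(\alpha/2)^a$, so the stated condition is equivalent to $b_r>1$.

Suppose that $b_r\leq1$ and that \eqref{budget} holds.
Take $k=2$, so that $mG_y(m)=\bbE_y[\min\{m,N^2/m\}]\leq\bbE_y[N]$.
Set $m_i=\sigma_in^{b_i}$ for $1\leq i\leq r$, with constants $\sigma_i\in(0,1]$ to be chosen.
Since $m_r\leq n$, \eqref{long_run} gives $G_{x_n}(m_r)\geq cn^{-1/2}$, and we apply Lemma \ref{spread}(b) for large $n$.
If it returns $i\geq2$, then $J$ contains a point $y$ with $|y-1/2|\geq cm_{i-1}^{-1/2}$.
Hence
\begin{equation*}
cm_in^{-1/2}\leq\bbE_y[N]\leq Cm_{i-1}^{\alpha/2},\qquad\text{that is,}\qquad\sigma_i\leq C\sigma_{i-1}^{\alpha/2},
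\end{equation*}
with $C$ independent of the $\sigma_i$.
Taking $\sigma_r=1$, and then $\sigma_{r-1},\ldots,\sigma_1$ successively small enough, excludes all these cases.
So $i=1$ and $m_1G_0(m_1)\geq c\sigma_1$ for all large $n$.
But $\bbE_0[N]<\infty$, so $mG_0(m)\to0$ by dominated convergence, a contradiction.

Now suppose that $b_r>1$, and use \eqref{telescope} with $\kappa=1$.
If a cell $I$ is at distance $\nu2^{-j}$ from $1/2$, then $\sup_{I_v}|f-P_I|\leq2v2^{-j}\ind\{v>\nu\}$.
By \eqref{local}, $D_j(I)\leq C2^{-j}e^{-c\nu^2}$.
Create one task for each cell $I$, with $A$ its midpoint, with $d_j$ restricted to $I$, with weight $C2^{-j}e^{-c\nu^2}$, and with $m_i=\lceil4^{jb_i/b_r}\rceil$.
There are at most two cells for each $j$ and $\nu$, so Lemma \ref{pilot} applies when $j_0$ is large.
On $B_i$ we have
\begin{equation*}
|x-1/2|\leq|\bar X_{m_i}-x|+(2r+\nu+1)m_i^{-1/2}.
\end{equation*}
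Taking $\alpha$th moments and using \eqref{hoeffding} gives $|x-1/2|^\alpha q_i(x)\leq C(1+\nu)^\alpha m_i^{-\alpha/2}$.
With $m_0=1$ we have $m_im_{i-1}^{-\alpha/2}\leq2\cdot2^{j/b_r}$ for $1\leq i\leq r$.
Summing over tasks and rounds,
\begin{equation*}
|x-1/2|^\alpha\,\bbE_x[N]\leq4^{j_0}+C\sum_{j>j_0}2^{-j(1-1/b_r)}\sum_{\nu\geq0}(1+\nu)^\alpha e^{-c\nu^2}<\infty.\qedhere
\end{equation*}
\end{proof}

\section{A strict hierarchy of rounds}

In Theorem \ref{kink}, two rounds already give a finite mean away from one point.
By placing small bumps at many scales, we now make any prescribed round decisive at almost every point.

\begin{thm}\label{hierarchy}
Let $R\in\{2,3,\ldots\}\cup\{\infty\}$.
There is a function $f:[0,1]\to[1/2,3/4]$ in $C^2[0,1]$ such that
\begin{enumerate}
\item[(i)] some $R$-round factory for $f$ has $\sup_{x\in[0,1]}\bbE_x[N]<\infty$;
\item[(ii)] for every integer $1\leq r<R$, every $r$-round factory for $f$ has $\bbE_x[N]=\infty$ for Lebesgue-almost every $x$.
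\end{enumerate}
\end{thm}

\begin{remark}
By \cite[Theorem 1.1]{Tay26}, a continuous $f:[0,1]\to(0,1)$ which is uniformly approximable to within $O(m^{-\rho})$ by polynomials of degree $m$ has a one-round factory with tail $O(n^{-\rho/2})$.
Together with Jackson's theorem, this shows that (ii) is impossible for $f\in C^\rho[0,1]$ with $\rho>2$.
\end{remark}

\begin{remark}
Boundedness of $\psi$ cannot be relaxed to bounded variance, as the multilevel construction of \cite{BG15} shows.
For $f\in C^2[0,1]$, the variable $V_j\coloneqq\bbE[f(\bar X_{2^j})-f(\bar X_{2^{j-1}})\mid S_{2^j}]$ is uniformly $O(2^{-j})$ by Taylor's formula.
Choose $j\geq1$ with probability $w_j\propto2^{-3j/2}$ and return $f(X_1)+V_j/w_j$.
This estimator is unbiased and non-adaptive, and has bounded variance and finite mean cost.
\end{remark}

\begin{proof}
We fix the parameters, construct $f$ one level at a time, and then prove (i) and (ii) in turn.

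\emph{Parameters.}
For $r\in\bbN$, $0<p<1$ and $1\leq i\leq r$, set
\begin{equation*}
\theta_r\coloneqq\frac{2^r-2}{2^r-1},\qquad\mu_i=\mu_i(r,p)\coloneqq p^{(2^{r-i+1}-2)/(2^r-1)}.
\end{equation*}
The sequence $\theta_r$ is strictly increasing, and a direct calculation gives
\begin{equation}\label{mu}
p\leq p^{\theta_r}=\mu_1\leq\ldots\leq\mu_r=1,\qquad p\,\mu_i\,\mu_{i-1}^{-1/2}=p^{\theta_r}\quad(2\leq i\leq r).
\end{equation}
Let
\begin{equation*}
R_j\coloneqq\min\{R,\lfloor\log j\rfloor\},\qquad a_j\coloneqq\frac1{\log^2j},\qquad\beta_j\coloneqq\frac1{j\log^4j}.
\end{equation*}
Choose $j_0\geq16$ so that
\begin{equation}\label{large_j}
\beta_j^{-1/2}\geq8\log j\qquad\text{and}\qquad2e^{-1/(8\beta_j)}\log j\leq\beta_j\qquad\text{for all }j\geq j_0.
\end{equation}
From now on, all levels satisfy $j\geq j_0$, so $R_j\geq2$.
Let $p_j$ be the largest integer power of $2$ with $p_j^{\theta_{R_j}}\leq\beta_j$; in particular $p_j\leq\beta_j$.
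Fix a smooth $\chi:\bbR\to[0,1]$ which is supported in $[-1,1]$ and equals one on $[-3/4,3/4]$.

\emph{Construction.}
At level $j$ we will define a polynomial $f_j$ and a nonnegative polynomial $\lambda_j$, which bounds both the cost and the curvature of $f_j$.
Suppose that the earlier levels are defined, and let $\Lambda_{j-1}\coloneqq\sum_{j_0\leq i<j}\lambda_i$.
We choose a power $n_j$ of $4$, put $h_j\coloneqq n_j^{-1/2}$, and partition $[0,1]$ into dyadic \emph{cells} of length $\delta_j\coloneqq h_j/p_j$.
With the convention $n_{j_0-1}=h_{j_0-1}=1$, we take $n_j$ so large that
\begin{enumerate}
\item[(A)] $\delta_j\leq h_{j-1}/j$, which implies $n_j\geq n_jp_j\geq\delta_j^{-2}\geq256\,n_{j-1}$;
\item[(B)] $\Lambda_{j-1}$ varies by at most one on each cell;
\item[(C)] $81h_j^4\,\big\|\sum_{j_0\leq i<j}a_if_i^{(4)}\big\|_\infty\leq a_j/(8n_j)$.
\end{enumerate}
Call a cell \emph{occupied} if $\Lambda_{j-1}\leq\log j$ throughout it, and let $A_j$ be the set of midpoints of occupied cells.
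Define
\begin{equation*}
\chi_j(y)\coloneqq\sum_{z\in A_j}\chi\Big(\frac{y-z}{h_j}\Big),\qquad f_j(x)\coloneqq\frac{\bbE_x[\chi_j(\bar X_{n_j})]}{n_j}.
\end{equation*}
The bumps have disjoint supports, so $0\leq\chi_j\leq1$.
Task $j$ has depth $R_j$, set $A_j$, function $d(s)=a_j\chi_j(s/n_j)/n_j$, and sample sizes $m_i=\lceil n_j\mu_i\rceil\leq2n_j\mu_i$, where $\mu_i=\mu_i(R_j,p_j)$.
In terms of its probabilities $q_i$, put
\begin{equation*}
\lambda_j(x)\coloneqq\mu_1+\sum_{i=2}^{R_j}\mu_iq_{i-1}(x)+q_{R_j}(x).
\end{equation*}
This completes level $j$.
Finally, let $f\coloneqq1/2+\sum_{j\geq j_0}a_jf_j$.
By (A), the series converges uniformly and its sum lies in $[0,1/255]$.

\emph{Smoothness and proof of (i).}
Clearly $\lambda_j\leq R_j+1\leq\log j+1$.
Since $|A_j|\leq p_j/h_j$, equations \eqref{pass} and \eqref{mu} give
\begin{equation}\label{mean_load}
\int_0^1\lambda_j(x)\,dx\leq(1+5R_j^2)\,p_j^{\theta_{R_j}}\leq\frac6{j\log^2j}.
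\end{equation}
If $x$ lies in an unoccupied cell, then
\begin{equation*}
\dist(x,A_j)\geq\frac{h_j}{2p_j}\geq\tfrac12p_j^{-1/2}m_i^{-1/2}\qquad\text{for every }i.
\end{equation*}
By \eqref{large_j}, the event $B_i$ then requires $|\bar X_{m_i}-x|\geq p_j^{-1/2}m_i^{-1/2}/4$.
So $q_i(x)\leq2e^{-1/(8p_j)}$ by \eqref{hoeffding}, and $\lambda_j(x)\leq2\beta_j$ by \eqref{large_j} again.
Considering the last level up to $j$, if any, at which $x$ lies in an occupied cell, we find that
\begin{equation*}
\Lambda_j(x)\leq2\log j+1+2\sum_{i\geq j_0}\beta_i\leq C\log j\qquad\text{for all }x\in[0,1].
\end{equation*}
Summation by parts now gives, for $j_0\leq K\leq K'$,
\begin{equation*}
\sum_{j=K}^{K'}a_j\lambda_j\leq a_{K'}\Lambda_{K'}+\sum_{j=K}^{K'-1}(a_j-a_{j+1})\Lambda_j\leq\frac C{\log K}.
\end{equation*}
Hence $\sum_ja_j\lambda_j$ converges uniformly on $[0,1]$.

Apply Lemma \ref{pilot} with $n_0=0$, $e=\varepsilon=1/2$ and $w_j=4a_j/n_j$.
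It yields an $R$-round factory for $f$ with $\bbE_x[N]\leq8\sum_ja_j\lambda_j(x)$, which proves (i).
Moreover, differentiating the Bernstein polynomial twice gives
\begin{equation*}
f_j''(x)=(n_j-1)\,\bbE_x\big[\Delta^2_{1/n_j}\chi_j(S_{n_j-2}/n_j)\big].
\end{equation*}
The second difference is at most $\|\chi''\|_\infty/n_j$ in modulus.
It vanishes unless $\dist(\bar X_{n_j},A_j)\leq h_j+2/n_j$, which implies $B_{R_j}$.
Thus $|f_j''|\leq\|\chi''\|_\infty\lambda_j$, so $\sum_ja_jf_j''$ converges uniformly and $f\in C^2[0,1]$.

\emph{Proof of (ii).}
We first record two properties of the construction.
By \eqref{mean_load}, $\sum_j\lambda_j<\infty$ almost everywhere.
In view of (B),
\begin{equation}\label{occupied}
\text{almost every point lies in an occupied cell at all sufficiently large levels.}
\end{equation}
Next, let $z\in A_j$.
Since $p_j^{-1/2}\geq16$, we have
\begin{equation}\label{inside}
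12h_j+p_j^{-1/2}h_j<\delta_j/2.
\end{equation}
Chebyshev's inequality gives $n_jf_j(z)\geq5/9$.
The points $z+3h_j$ and $z+9h_j$ are at distance at least $3h_j$ from $A_j$, so $n_jf_j\leq2e^{-8}$ at both by \eqref{hoeffding}.
As $f_j\geq0$, it follows that $n_j\Delta^4_{3h_j}f_j(z)\geq5/9-16e^{-8}>1/2$.
The earlier levels contribute at most $a_j/(8n_j)$ in modulus to $\Delta^4_{3h_j}f(z)$, by (C).
The later ones contribute at most $16a_j\sum_{i>j}n_i^{-1}\leq a_j/(8n_j)$, by (A).
Therefore
\begin{equation}\label{bump}
\Delta^4_{3h_j}f(z)\geq\frac{a_j}{4n_j}\qquad\text{for all }z\in A_j.
\end{equation}

Now fix an $r$-round factory with $r<R$, take $k=2$, and fix $0<\eta<1/2$.
For the rest of the proof, $j\geq8/\eta$ and $\mu_i=\mu_i(r,p_j)$.
Define
\begin{equation*}
\Phi_j(y)\coloneqq\sum_{i=1}^rn_j\mu_i\,G_y(n_j\mu_i).
\end{equation*}
For fixed $i$, the numbers $n_j\mu_i\in[n_jp_j,n_j]$ at least double from one level to the next, by (A).
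The sum of $\min\{m,N^2/m\}$ over such a sequence of values $m$ is at most $4N$.
Hence
\begin{equation}\label{sum_phi}
\sum_j\Phi_j(y)\leq4r\,\bbE_y[N].
\end{equation}

Let $Q\subset[\eta,1-\eta]$ be an occupied cell of level $j$, with midpoint $z$.
By \eqref{bump} and Lemma \ref{rough}, some $x\in[z,z+12h_j]$ has $G_x(n_j)\geq ca_j/n_j$.
Apply Lemma \ref{spread}(b) at $x$ with the numbers $n_j\mu_i$.
It provides an index $i$ such that $\Phi_j\geq c_*a_j\mu_i$ on an interval $J$, where $c_*\in(0,1]$ depends only on $r$ and $\eta$.
If $i=1$, we take $J=Q$.
If $i\geq2$, then $J$ has length $\eta h_j\mu_{i-1}^{-1/2}/2$ and lies in $Q$ by \eqref{inside}.
In that case we shrink $J$ to the union of the level-$(j+1)$ cells it contains.
This loses at most $2\delta_{j+1}\leq\eta h_j/4$, which is at most half its length.

Set $\xi_j\coloneqq c_*a_j\mu_i\ind_J$ on each such cell $Q$, and $\xi_j\coloneqq0$ on all other cells.
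Equip $[0,1]$ with Lebesgue measure, and let $\cG_j$ be the $\sigma$-algebra generated by the level-$j$ cells.
Then $0\leq\xi_j\leq\min\{1,\Phi_j\}$, and $\xi_j$ is $\cG_{j+1}$-measurable.
Whichever index $i$ was selected, \eqref{mu} shows that
\begin{equation*}
\bar\xi_j\coloneqq\bbE[\xi_j\mid\cG_j]\geq\frac{c_*\eta}4\,a_jp_j^{\theta_r}\qquad\text{on every occupied cell in }[\eta,1-\eta].
\end{equation*}
For large $j$ we have $R_j\geq r+1$, so $p_j^{\theta_r}\geq\frac12\beta_j^{\theta_r/\theta_{r+1}}$.
Since $\theta_r/\theta_{r+1}<1$, the series $\sum_ja_jp_j^{\theta_r}$ diverges.
By \eqref{occupied}, $\sum_j\bar\xi_j=\infty$ almost everywhere on $(\eta,1-\eta)$.

It remains to apply L\'evy's conditional Borel--Cantelli argument.
Because $e^{-\xi}\leq1-\xi/2$ on $[0,1]$, the sequence $\exp\big(\sum_{j\leq K}(\bar\xi_j/2-\xi_j)\big)$ is a nonnegative supermartingale for $(\cG_{K+1})$, and so is bounded at almost every point.
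Thus $\sum_j\Phi_j\geq\sum_j\xi_j=\infty$ almost everywhere on $(\eta,1-\eta)$.
By \eqref{sum_phi}, $\bbE_y[N]=\infty$ for almost every $y$ in that interval, and letting $\eta\downarrow0$ completes the proof.
\end{proof}

\section{Implementability}

The factories in Theorems \ref{tradeoff} and \ref{kink} do not need the iteratively defined polynomials of \cite{HNP11}.
Each $d_j(s)$ is a combination of $\kappa+2$ hypergeometric averages of values of $f$ on the grid $4^{-j}\{0,\ldots,4^j\}$.
The probability $\pi$ in \eqref{estimator} equals $\pi_r$, where $\pi_1=1$ and
\begin{equation*}
\pi_{i+1}(s)=\sum_{a=0}^{m_i}\frac{\binom{m_i}a\binom{m_{i+1}-m_i}{s-a}}{\binom{m_{i+1}}s}\,\ind\big\{\dist(a/m_i,A)\leq2rm_i^{-1/2}\big\}\,\pi_i(a).
\end{equation*}
Choosing $j_0$ and the weights requires a bound on \eqref{class}, a modulus of continuity, and the distance of the range of $f$ from $\{0,1\}$.
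We have counted only coins, and make no claim about the cost of the arithmetic.

Our lower bounds concern a guaranteed limit on the number of rounds.
The \emph{expected} number of rounds in Theorem \ref{tradeoff}(i) can be made arbitrarily close to one by increasing $j_0$, since a second round is only possible when a task is selected.
Communication is therefore needed rarely, although forbidding it changes the tail of $N$.

\section{Open problems}

Theorem \ref{tradeoff} is sharp over a smoothness class, and for each function in it with a cusp of the critical order.
We do not have a description of all functions with an $r$-round factory of bounded mean cost.
The proof of Theorem \ref{hierarchy} suggests that for $r\geq2$ it must take into account how the rough parts of $f$ are clustered, as well as their size.

One could also allow an unbounded number of rounds and ask for the optimal joint tail of the numbers of rounds and coins.
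Finally, it would be of interest to treat the dice of \cite{Tay26}.
Singularities can then lie on sets of any codimension, and we expect the codimension to enter the recursion \eqref{recursion}.

\begin{thebibliography}{KK{\L}S25}

\bibitem[BG15]{BG15}
J.~H. Blanchet and P.~W. Glynn.
Unbiased Monte Carlo for optimization and functions of expectations via multi-level randomization.
In \emph{Proc. 2015 Winter Simulation Conference}, pages 3656--3667, 2015.

\bibitem[Bur73]{Bur73}
D.~L. Burkholder.
Distribution function inequalities for martingales.
\emph{Ann. Probab.}, 1:19--42, 1973.

\bibitem[But53]{But53}
P.~L. Butzer.
Linear combinations of Bernstein polynomials.
\emph{Canad. J. Math.}, 5:559--567, 1953.

\bibitem[CG18]{CG18}
C.~L. Canonne and T.~Gur.
An adaptivity hierarchy theorem for property testing.
\emph{Comput. Complexity}, 27:671--716, 2018.

\bibitem[HNP11]{HNP11}
O.~Holtz, F.~Nazarov, and Y.~Peres.
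New coins from old, smoothly.
\emph{Constr. Approx.}, 33:331--363, 2011.

\bibitem[Hoe63]{Hoe63}
W.~Hoeffding.
Probability inequalities for sums of bounded random variables.
\emph{J. Amer. Statist. Assoc.}, 58:13--30, 1963.

\bibitem[HT52]{HT52}
D.~G. Horvitz and D.~J. Thompson.
A generalization of sampling without replacement from a finite universe.
\emph{J. Amer. Statist. Assoc.}, 47:663--685, 1952.

\bibitem[KK{\L}S25]{KKLS25}
J.~Koskela, T.~Karvonen, K.~{\L}atuszy\'nski, and D.~Span\`o.
A debiased Bernoulli factory and unbiased estimation of a probability.
arXiv:2510.01941, 2025.

\bibitem[K{\L}S24]{KLS24}
J.~Koskela, K.~{\L}atuszy\'nski, and D.~Span\`o.
Bernoulli factories and duality in Wright--Fisher and Allen--Cahn models of population genetics.
\emph{Theor. Popul. Biol.}, 156:40--45, 2024.

\bibitem[KO94]{KO94}
M.~S. Keane and G.~L. O'Brien.
A Bernoulli factory.
\emph{ACM Trans. Model. Comput. Simul.}, 4:213--219, 1994.

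\bibitem[{\L}KPR11]{LKPR11}
K.~{\L}atuszy\'nski, I.~Kosmidis, O.~Papaspiliopoulos, and G.~O. Roberts.
Simulating events of unknown probabilities via reverse time martingales.
\emph{Random Struct. Algorithms}, 38:441--452, 2011.

\bibitem[Lor63]{Lor63}
G.~G. Lorentz.
The degree of approximation by polynomials with positive coefficients.
\emph{Math. Ann.}, 151:239--251, 1963.

\bibitem[McL11]{McL11}
D.~McLeish.
A general method for debiasing a Monte Carlo estimator.
\emph{Monte Carlo Methods Appl.}, 17:301--315, 2011.

\bibitem[NP05]{NP05}
\c{S}.~Nacu and Y.~Peres.
Fast simulation of new coins from old.
\emph{Ann. Appl. Probab.}, 15:93--115, 2005.

\bibitem[PRCS16]{PRCS16}
V.~Perchet, P.~Rigollet, S.~Chassang, and E.~Snowberg.
Batched bandit problems.
\emph{Ann. Stat.}, 44:660--681, 2016.

\bibitem[RC26]{RC26}
The round complexity of exact sampling with interval weights.
Preprint, arXiv:2612.22215, 2026.

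\bibitem[RG15]{RG15}
C.-H. Rhee and P.~W. Glynn.
Unbiased estimation with square root convergence for SDE models.
\emph{Oper. Res.}, 63:1026--1043, 2015.

\bibitem[Ste45]{Ste45}
C.~Stein.
A two-sample test for a linear hypothesis whose power is independent of the variance.
\emph{Ann. Math. Stat.}, 16:243--258, 1945.

\bibitem[Tay26]{Tay26}
J.~Taylor.
Dice enterprises and polynomial approximation: uniform query tails.
arXiv:2610.38964, 2026.

\end{thebibliography}

\end{document}
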